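# The Central Limit Theorem for Empirical Distribution Functions of Log-Concave Processes, with Exact Rates and the Law of the Iterated Logarithm in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a standardized process on a countable set whose two-dimensional marginals are log-concave. We prove that its empirical distribution functions satisfy the CLT, uniformly in time and level, if and only if the square root of its $L_2$-distance satisfies the majorizing measure condition. No local (bracketing) condition is assumed, and such conditions can fail. For Gaussian processes we also characterize the weighted CLT, the CLT over arbitrary countable families of half-spaces, and the LIL, and we find the expected uniform error, up to universal constants, at every sample size.

## 1. Introduction

Let $X=\{X_t:t\in T\}$ be a real process on a countable set, with law $P$ and continuous marginal distribution functions $F_t$. Let $F_{n,t}$ be the empirical distribution function at time $t$ of $n$ independent copies of $X$. Then $n^{1/2}(F_{n,t}(x)-F_t(x))$ is the empirical process $\nu_n=n^{1/2}(P_n-P)$ indexed by the class $\mathscr C_X$ of half-spaces $\{X_t\le x\}$. Put
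$$D_n=E\sup_{t,x}|F_{n,t}(x)-F_t(x)|.$$
The notations $\mathrm{CLT}(P)$, $\mathrm{CLIL}(P)$ and $\mathrm{BLIL}(P)$, for the central limit theorem and the compact and bounded laws of the iterated logarithm, are those of Andersen, Giné, Ossiander and Zinn (1988), cited below as AGOZ.

A class $\mathscr F\in\mathrm{CLT}(P)$ with bounded means must be pregaussian, and its envelope $F$ must satisfy $u^2P\{F>u\}\to0$. AGOZ showed that these two conditions suffice in the presence of the *local condition*
$$\sup_{u>0}u^2P\Big\{\sup_{f':\rho(f,f')\le\varepsilon}|f-f'|>u\Big\}\le\varepsilon^2,\qquad f\in\mathscr F,\ \varepsilon>0,\tag{1.1}$$
where $\rho$ is the distance of a Gaussian process with bounded, uniformly continuous paths. Kuelbs, Kurtz and Zinn (2013) deduced from this a sufficient condition for $\mathscr C_X\in\mathrm{CLT}(P)$, again with a supremum inside the probability. Pregaussianness alone is not enough for general $X$. On the other hand, (1.1) is not necessary, even when $X$ is Gaussian (Examples 4.5 and 4.6).

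The same classes have been studied at a fixed sample size. Bartl and Mendelson (2023, 2025) obtained uniform Dvoretzky–Kiefer–Wolfowitz inequalities in terms of Talagrand's functional $\gamma_1$. Their bounds contain logarithmic factors in $n$ and so do not decide the CLT. For Gaussian $X$, the half-spaces through the origin give the random tessellations of Plan and Vershynin (2014). For these, Oymak and Recht (2015) proved upper bounds using covering numbers and local Gaussian widths, and Bilyk and Lacey (2015) proposed the supremum of the limit process as the relevant parameter. Dirksen, Mendelson and Stollenwerk (2022) showed, for affine hyperplanes, that the local width term is needed for certain sets.

Our purpose is to give conditions that are both necessary and sufficient. Let $X$ be *standardized*, that is, $EX_t=0$ and $EX_t^2=1$, and put $d(s,t)=\|X_s-X_t\|_2$. If every pair $(X_s,X_t)$ has a log-concave law, we prove that $\mathscr C_X\in\mathrm{CLT}(P)$ exactly when $\mathscr C_X$ is pregaussian. This happens exactly when $(T,d^{1/2})$ satisfies the majorizing measure condition. Moreover
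$$\sup_n n^{1/2}D_n\asymp1+\gamma_2(T,d^{1/2})\tag{1.2}$$
(Theorem 4.2). Thus, for these processes, the covariance alone decides the CLT. Sufficiency comes from a general condition on bivariate laws (Theorem 4.1).

For Gaussian $X$ we prove four further results.

- With a monotone weight on the levels, the two necessary conditions above are sufficient (Theorem 4.4). This is a Chibisov–O'Reilly theorem that is uniform in $t$.
- An arbitrary countable family of half-spaces satisfies the CLT if and only if it is pregaussian and satisfies the uniform law of large numbers (Theorem 4.3).
- For every $T$ and $n$,
$$D_n\asymp1\wedge\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{1+\Gamma(\varepsilon)}{n^{1/2}}+\Big(\frac{\omega(\varepsilon)^2}{n}\Big)^{1/3}\Big\}.\tag{1.3}$$
Here $\Gamma(\varepsilon)$ is the supremum of $\gamma_2(S,d^{1/2})$ over $\varepsilon$-separated sets $S\subset T$, and $\omega(\varepsilon)$ is the supremum of the Gaussian widths of the $\varepsilon$-balls of $T$. Up to an additive $n^{-1/2}$, this is also the order of the error of a random tessellation of $T$ (Theorem 5.1).
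- The bounded LIL holds if and only if $\Gamma(\varepsilon)^2=O(\ln\ln\varepsilon^{-1})$, and the compact LIL if and only if $\Gamma(\varepsilon)^2=o(\ln\ln\varepsilon^{-1})$ (Theorem 6.1).

As to the method, a bracketing proof normally encloses a whole ball of the class in one bracket, which is the source of the supremum in (1.1). We give each set its own bracket, of probability about $n^{-1/2}$, let the brackets move with the index, and chain them through all scales. Their increments satisfy Bernstein's condition with variance $d$ and scale $n^{1/2}d$. Hence $n$ cancels from the second term of Bernstein's inequality, and what remains is controlled by the square of the Gaussian term.

Several ingredients are known. Piecewise linear approximations of indicators were used by Koltchinskii and Panchenko (2002) and by Plan and Vershynin. Brackets under Bernstein's condition occur in Birgé and Massart (1993), and chaining with two distances is in Talagrand (2021). The use of Dvoretzky's theorem for lower bounds, which lies behind Lemma 2.4(b), is due to Dirksen, Mendelson and Stollenwerk.

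Section 2 collects known results and proves three Gaussian lemmas. Section 3 contains the basic inequality, Sect. 4 the central limit theorems, Sect. 5 the proof of (1.3), and Sect. 6 the LIL.

The letters $K$ and $c$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$. We write $Lx=1\vee\ln x$, with iterates $L_2,L_3$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $\xi,\xi_0,\xi_1,\dots$ are independent standard normal variables. The $L_2(P)$-distance is $e_P$ and its centered version is $\rho_P$.

With $U_t=F_t(X_t)$, we identify $\mathscr C_X$ with the class of sets $\{U_t\le p\}$, $0<p<1$. By right continuity, the levels $p$ may be restricted to a countable dense set containing any prescribed countable set. So all suprema are measurable.

## 2. Some Preliminaries

### (a) Majorizing Measures

Let $\rho$ be a pseudometric on $T$. An increasing sequence of partitions $\mathscr A_k$ of $T$ is *admissible* if $\#\mathscr A_0=1$ and $\#\mathscr A_k\le2^{2^k}$. Let $A_k(t)$ be the cell containing $t$, and put
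$$\beta_l=\sup_{t\in T}\sum_{k\ge l}2^{k/2}\operatorname{diam}_\rho A_k(t).\tag{2.1}$$
The infimum of $\beta_0$ over admissible sequences is $\gamma_2(T,\rho)$. We say that $(T,\rho)$ *satisfies* (M) if $\beta_0<\infty$ and $\beta_l\to0$ for some admissible sequence. This is the partition form of the majorizing measure condition (2.3) of AGOZ.

**2.1. Theorem** (Fernique, Talagrand; see Talagrand 1987, 2021). *Let $G$ be a centered Gaussian process on $T$ with $L_2$-distance $d_G$. Then $E\sup_TG\asymp\gamma_2(T,d_G)$. It has a version with bounded, uniformly $d_G$-continuous paths if and only if $(T,d_G)$ satisfies* (M).

In particular, a pregaussian class of sets satisfies (M) for both $\rho_P$ and $e_P$.

We need two elementary facts. If $J$ is a bounded interval, then
$$\gamma_2\big(T\times J,\ \rho(s,t)+|p-p'|^{1/2}\big)\le K\big(\gamma_2(T,\rho)+|J|^{1/2}\big),\tag{2.2}$$
and (M) passes from $T$ to $T\times J$. To see this, cross $\mathscr A_{k-1}$ with the division of $J$ into $2^{2^{k-1}}$ equal parts. Next, if the points of $S$ have mutual distances greater than $\varepsilon$, the pigeonhole principle gives
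$$\varepsilon(\ln\#S)^{1/2}\le K\gamma_2(S,\rho).\tag{2.3}$$

### (b) Empirical and Bernoulli Processes

For a finite partition $\mathscr A$ of a class $\mathscr F$, put
$$\operatorname{osc}(\nu_n,\mathscr A)=\max_{A\in\mathscr A}\sup_{f,f'\in A}|\nu_n(f-f')|.$$

**2.2. Theorem.** (i) *Let $\mathscr F\subset L_2(P)$. Suppose that for each $\varepsilon>0$ some finite partition $\mathscr A$ satisfies $\limsup_n\Pr\{\operatorname{osc}(\nu_n,\mathscr A)>\varepsilon\}\le\varepsilon$. Then $\mathscr F\in\mathrm{CLT}(P)$.*

(ii) *A countable class of sets $\mathscr C$ is in $\mathrm{BLIL}(P)$ if and only if $E\|\nu_n\|_{\mathscr C}=O((L_2n)^{1/2})$. It is in $\mathrm{CLIL}(P)$ if and only if it is totally bounded for $e_P$ and $E\|\nu_n\|_{\mathscr C}=o((L_2n)^{1/2})$.*

(iii) *If the members of $\mathscr C$ have probability at most $p$ and $Z=n\|P_n-P\|_{\mathscr C}$, then*
$$\Pr\{Z>2EZ+x\}\le\exp\big(-c\min(x,x^2/np)\big),\qquad x>0.$$

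For (i) see van der Vaart and Wellner (1996, Sect. 1.5). For (ii) see Kuelbs and Dudley (1980) and Ledoux and Talagrand (1989). The conditions there are stated in probability, which is equivalent because $\|\nu_n\|_{\mathscr C}$ has bounded variance. Part (iii) is Talagrand's inequality (Boucheron, Lugosi and Massart 2013, Chap. 12).

We use Bernstein's inequality in the following form (ibid., Theorem 2.10). If $P|f|^q\le q!\,vb^{q-2}$ for all integers $q\ge2$, then
$$\Pr\{|\nu_n(f)|>2(vx)^{1/2}+bxn^{-1/2}\}\le2e^{-x}.\tag{2.4}$$

**2.3. Theorem** (Bednorz and Latała 2014). *Let $A\subset\mathbb R^n$ be finite and let $b(A)=E\sup_{a\in A}\sum_i\varepsilon_ia_i$, where $\{\varepsilon_i\}$ is a Rademacher sequence. Each $a\in A$ can be written as $a'+a''$ so that $\|a'\|_1\le Kb(A)$ and $\gamma_2(\{a'':a\in A\},\|\cdot\|_2)\le Kb(A)$.*

### (c) Three Lemmas on Gaussian Samples

Let $g,g_1,g_2,\dots$ be independent isonormal processes on a Hilbert space, and let $W(V)=E\sup_{v\in V}g(v)$. Gaussian concentration, isoperimetry and the comparison theorems are used as in Ledoux and Talagrand (1991, Chaps. 1 and 3).

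**2.4. Lemma.** *Let $V$ be a countable set of vectors of norm at most $r$, where $r>0$, and let $W=W(V)<\infty$.*

(a) *The variable $Z=\sup_{v\in V}(\sum_{i\le m}g_i(v)^2)^{1/2}$ satisfies*
$$\Pr\{Z>W+rm^{1/2}+rx\}\le e^{-x^2/2},\qquad x>0.$$

(b) *If $V$ is finite and $W\ge600rm^{1/2}$, then with probability at least $2/3$ there is $v\in V$ such that $g_i(v)>300r$ for at least $9m/10$ indices $i\le m$.*

*Proof.* For unit vectors $u,u'\in\mathbb R^m$,
$$|v\otimes u-v'\otimes u'|^2=|v-v'|^2+\langle v,v'\rangle|u-u'|^2\le|v-v'|^2+r^2|u-u'|^2.$$
The Sudakov–Fernique inequality therefore gives Chevet's bound $EZ\le W+rm^{1/2}$, and (a) follows by concentration.

For (b), put $a=3rm^{1/2}\le W/200$ and $e=m^{-1/2}(1,\dots,1)$. With probability at least $1-2e^{-2}>2/3$, we have $Z\le W+a$ and some vector $x=(g_i(v))_{i\le m}$ satisfies $\langle x,e\rangle\ge W-a$. Then
$$|x-We|^2\le4Wa+a^2\le W^2/40.$$
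Hence at most $m/10$ coordinates of $x$ fail to exceed $W/(2m^{1/2})$, which is at least $300r$. □

The next lemma controls half-spaces of small probability.

**2.5. Lemma.** *Let $T$ be a countable set of unit vectors, $M=\sup_Tg$, and*
$$N(y)=\sup_{t\in T}\#\{i\le n:g_i(t)\ge y\}.$$
*Let $y>0$ and $\Delta\ge0$, and suppose that $\Pr\{M>u\}\le\bar\Phi(u-\Delta)$ for some $u\le y+\Delta$. If $m\ge64$ is an integer and $z:=y-\Delta m^{-1/2}-4/y\ge y/2$, then*
$$\Pr\{N(y)\ge m\}\le2\exp(n\bar\Phi(z)-m).$$

*Proof.* Assume $m\le n$, and let $I$ range over the $m$-subsets of $\{1,\dots,n\}$. Put
$$Z=\sup_{t,I}\sum_{i\in I}g_i(t),\qquad Z_0=\max_I\sum_{i\in I}\xi_i,\qquad b=y/4,\qquad a=bm^{1/2}\ge2y.$$
As in Gordon (1985), we compare the processes
$$m^{-1/2}\sum_{i\in I}g_i(t)+\xi_0\qquad\text{and}\qquad m^{-1/2}\sum_{i\in I}\xi_i+g(t).$$
Their variances agree, and the covariance of the first exceeds that of the second by $(1-\langle t,t'\rangle)(1-\#(I\cap I')/m)\ge0$. Slepian's lemma gives
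$$e^{a^2/2}Ee^{bZ}\le Ee^{bZ_0}\,Ee^{aM}.$$

By isoperimetry, $M$ is stochastically dominated by $\max(u,\xi+\Delta)$. Since $u\le\Delta+a/2$, we get $Ee^{aM}\le2e^{a\Delta+a^2/2}$.

Next, $Z_0\le mz+\sum_{i\le n}(\xi_i-z)_+$. Since $\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z)$ and $b\le z/2$,
$$Ee^{b(\xi-z)_+}\le1+\bar\Phi(z)\frac b{z-b}\le e^{\bar\Phi(z)}.$$
Thus $Ee^{bZ}\le2\exp(bmz+n\bar\Phi(z)+a\Delta)$. Finally, $N(y)\ge m$ implies $Z\ge my$, and Markov's inequality finishes the proof. □

Define $y(p)$ by $\bar\Phi(y(p))=p$, and put $\lambda(p)=1+|y(p)|$. For a unit vector $t$ let
$$U_t=\bar\Phi(g(t)),\qquad C_{t,p}=\{g(t)\ge y(p)\}=\{U_t\le p\}.$$
Every standardized Gaussian process can be realized as $X_t=-g(t)$, so this agrees with Sect. 1. Below, $\delta e^{-r/\delta}$ means $0$ when $\delta=0$.

**2.6. Lemma.** *Let $s,t$ be unit vectors at angle $\alpha\in[0,\pi]$.*

(a) *For $0<p\le3/4$, we have $P(C_{s,p}\setminus C_{t,p})\asymp p\min(1,\lambda(p)\alpha)$.*

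(b) *Let $h>0$, $p,p'\in[2h,1/2]$ and $\delta=P(C_{s,p}\triangle C_{t,p'})$. Whenever $-h\le a\le a+r\le h$,*
$$P\{U_s\le p+a,\ U_t>p'+a+r\}\le K\delta e^{-r/(K\delta)}.\tag{2.5}$$

*Proof.* (a) The derivative of a normal quadrant probability with respect to the correlation is the density at the corner. With $y=y(p)$, this gives
$$P(C_{s,p}\setminus C_{t,p})=\frac{\phi(y)}{(2\pi)^{1/2}}\int_0^\alpha\exp\Big(-\frac{y^2}2\tan^2\frac\beta2\Big)d\beta.$$
The integral is of order $\min(\alpha,1/\lambda(p))$, and $\phi(y)\asymp p\lambda(p)$.

(b) The left side of (2.5) is at most $\delta+2h$, and $r\le2h$. So we may assume $\delta<c_0h$ for a small universal $c_0$. We have $|p-p'|\le\delta$, hence $P(C_{s,p}\setminus C_{t,p})\le2\delta\le c_0p$. By (a), $\lambda(p)\alpha\le1$.

Put $q=p+a$, $y=y(q)$ and
$$\psi(x)=P\{g(s)\ge y,\ g(t)<y-x\}.$$
Throughout $[p/2,3p/2]$ we have $\lambda(\cdot)\asymp\lambda(p)$ and $\phi(y(\cdot))\asymp p\lambda(p)$. In particular $\psi(0)\le K\delta$, by (a).

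If $r\le\delta$, the left side of (2.5) is at most $\psi(0)+\delta$, which suffices. If $r>\delta$, it is at most $\psi(x)$, where $x=y(q)-y(q+r-\delta)$ satisfies $\phi(y)x\ge c(r-\delta)$. For $\alpha=0$ we have $\psi(x)=0$. For $\alpha>0$, the function $\psi$ is log-concave by Prékopa's theorem, and
$$-\psi'(0)=\phi(y)\bar\Phi(y\tan(\alpha/2))\ge c\phi(y).$$
Therefore $\psi(x)\le\psi(0)\exp(-c(r-\delta)/\psi(0))$. This bound increases with $\psi(0)$, and (2.5) follows. □

## 3. The Basic Inequality

Let $\{f_\theta:\theta\in\Theta\}$ be a countable family of measurable functions with values in $[0,1]$, and let $d$ be a pseudometric on $\Theta$. We say that the family has *moving brackets of size $h$* for $d$ if there are measurable functions $0\le f_\theta^-\le f_\theta\le f_\theta^+\le1$ such that
$$P(f_\theta^+-f_\theta^-)\le2h\tag{3.1}$$
and, for either sign and all integers $q\ge2$,
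$$P|f_\theta^\pm-f_{\theta'}^\pm|^q\le q!\,d(\theta,\theta')\,\big(d(\theta,\theta')/h\big)^{q-2}.\tag{3.2}$$
The number of distinct brackets may be infinite.

**3.1. Theorem.** *Suppose the family has moving brackets of size $h$. Let $\{\mathscr A_k\}$ be admissible, and define $\beta_l$ by (2.1) with $\rho=d^{1/2}$. Then for all $n$ and $l$,*
$$E\operatorname{osc}(\nu_n,\mathscr A_l)\le K\Big(\beta_l+\frac{\beta_l^2}{hn^{1/2}}+hn^{1/2}+h^{1/2}\#\mathscr A_l\Big).\tag{3.3}$$

*Proof.* Assume $\beta_l<\infty$. Choose a point in each cell. Let $\pi_k\theta$ be the point chosen in $A_k(\theta)$, and let $d_k(\theta)=\operatorname{diam}_dA_k(\theta)$.

The triple $(\pi_{k+1}\theta,\pi_k\theta,d_k(\theta))$ takes at most $2^{2^{k+1}}$ values. Apply (2.4) with $x=u2^k$, where $u\ge4$. Outside an event of probability $Ke^{-u/2}$, we have for all $k\ge l$ and all $\theta$
$$|\nu_n(f^+_{\pi_{k+1}\theta}-f^+_{\pi_k\theta})|\le u\Big((2^kd_k(\theta))^{1/2}+\frac{2^kd_k(\theta)}{hn^{1/2}}\Big).$$
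By (3.2) with $q=2$, $\nu_n(f^+_{\pi_k\theta})\to\nu_n(f^+_\theta)$ a.s. Moreover $\sum_{k\ge l}2^kd_k(\theta)\le\beta_l^2$. Summing in $k$ and integrating in $u$ gives
$$E\sup_\theta|\nu_n(f^+_\theta-f^+_{\pi_l\theta})|\le K\big(\beta_l+\beta_l^2h^{-1}n^{-1/2}\big).$$

By (3.1),
$$\nu_n(f_\theta-f_{\pi_l\theta})\le\nu_n(f^+_\theta-f^+_{\pi_l\theta})+\nu_n(f^+_{\pi_l\theta}-f_{\pi_l\theta})+2hn^{1/2}.$$
The middle term is one of $\#\mathscr A_l$ centered variables, each of variance at most $2h$. The lower brackets give the corresponding bound from below. □

**3.2. Corollary.** *If the family has moving brackets of every size $h\in(0,1]$, then for all $n$*
$$E\sup_\theta|\nu_n(f_\theta)|\le K(1+\gamma_2(\Theta,d^{1/2})).$$
*If in addition $(\Theta,d^{1/2})$ satisfies* (M), *the family is in $\mathrm{CLT}(P)$.*

*Proof.* Take $l=0$ and $h=(1+\beta_0)n^{-1/2}$ in (3.3). If this exceeds $1$, use $|\nu_n(f_\theta)|\le n^{1/2}$ instead. For the CLT, fix $l\ge1$ and take $h=(\beta_l+l^{-1})n^{-1/2}$. Then
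$$\limsup_nE\operatorname{osc}(\nu_n,\mathscr A_l)\le K(\beta_l+l^{-1}),$$
and Theorem 2.2(i) applies. □

*3.3. Remark.* For countable classes of sets, this contains the CLT of AGOZ. Assume (1.1) and take partitions verifying (M) for $\rho$. Let $d(\theta,\theta')$ be the infimum of $(\operatorname{diam}_\rho A)^2$ over the cells containing both points. Then $d$ satisfies the ultrametric inequality, $d\ge\rho^2$, and $d^{1/2}$ satisfies (M). Let $f_\theta^\pm$ be the supremum and infimum over the closed $d$-ball of radius $h$ about $\theta$. Then (1.1) gives (3.1). The left side of (3.2) vanishes when $d\le h$, and is at most $d$ otherwise.

For half-spaces there are better brackets, which depend continuously on the index.

**3.4. Lemma.** *Let $Y_\theta$ be random variables with $P\{|Y_\theta|\le h\}\le2h$. Suppose that, whenever $-h\le a\le a+r\le h$,*
$$P\{Y_\theta\le a,\ Y_{\theta'}>a+r\}\le d(\theta,\theta')e^{-r/d(\theta,\theta')}.$$
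*Then the functions $f_\theta=I_{[Y_\theta\le0]}$ have moving brackets of size $h$ for $d$.*

*Proof.* Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be linear in between. Put $f_\theta^+=\chi(Y_\theta/h)$ and $f_\theta^-=\chi(1+Y_\theta/h)$. Then (3.1) holds.

The quantity $h|f_\theta^+-f_{\theta'}^+|$ is the length of the part $J$ of $[0,h]$ lying between $Y_\theta$ and $Y_{\theta'}$. For any interval,
$$|J|^q=q(q-1)\iint_{a,\,a+r\in J,\ r>0}r^{q-2}\,da\,dr.$$
Take expectations, treating the two orders of $Y_\theta$ and $Y_{\theta'}$ separately. The region $0\le a\le a+r\le h$ has area $h^2/2$, and $r^{q-2}e^{-r/d}\le(q-2)!\,d^{q-2}$. Hence $E|J|^q\le q!\,h^2d^{q-1}$, which is (3.2). For $f^-$, replace $[0,h]$ by $[-h,0]$. □

## 4. The Central Limit Theorem

### (a) A Two-Point Condition and Log-Concave Processes

**4.1. Theorem.** *Let $X$ be a process on a countable set $T$ with continuous marginals. Let $d$ be a pseudometric such that*
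$$P\{U_s\le a,\ U_t>a+r\}\le d(s,t)e^{-r/d(s,t)},\qquad s,t\in T,\ a\in\mathbb R,\ r\ge0.\tag{4.1}$$
*Then $n^{1/2}D_n\le K(1+\gamma_2(T,d^{1/2}))$ for all $n$. If $(T,d^{1/2})$ satisfies* (M), *then $\mathscr C_X\in\mathrm{CLT}(P)$.*

*Proof.* Put $Y_{(t,p)}=U_t-p$. For two indices $(s,p)$ and $(t,p')$, let $\delta=|p-p'|$ and $D=d(s,t)+\delta$. The probability in Lemma 3.4 is at most $D$ if $r<\delta$, and at most $De^{-(r-\delta)/D}$ if $r\ge\delta$. In both cases it is at most $eDe^{-r/D}$. So the lemma applies, for every $h$, with the pseudometric $eD$. Now use (2.2) and Corollary 3.2. □

**4.2. Theorem.** *Let $X$ be a standardized process on a countable set $T$ such that every pair $(X_s,X_t)$ has a log-concave law. Let $d(s,t)=\|X_s-X_t\|_2$. The following are equivalent:*

(i) $\mathscr C_X\in\mathrm{CLT}(P)$;

(ii) *$\mathscr C_X$ is $P$-pregaussian;*

(iii) *$(T,d^{1/2})$ satisfies* (M).

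*Whether or not these hold,*
$$\sup_nn^{1/2}D_n\asymp\liminf_nn^{1/2}D_n\asymp1+\gamma_2(T,d^{1/2}).$$

*Proof.* Fix $s,t$. We can write $X_s=\langle Z,v\rangle$ and $X_t=\langle Z,v'\rangle$, where $v,v'$ are unit vectors in $\mathbb R^2$ and $Z$ is centered and log-concave with identity covariance. If $X_t=\pm X_s$, take $Z=(X_s,\xi)$. The angle $\alpha$ between $v$ and $v'$ satisfies $d\le\alpha\le\pi d/2$, where $d=d(s,t)=|v-v'|$. We may assume $d>0$. The density $f$ of $Z$ obeys
$$f(z)\le Ke^{-c|z|}\quad\text{for all }z,\qquad f(z)\ge c\quad\text{for }|z|\le c\tag{4.2}$$
(Lovász and Vempala 2007, Sect. 5; Kim and Samworth 2016, Theorem 2).

On the circle $|z|=R$, the arcs $\{\langle z,v\rangle>x\}$ and $\{\langle z,v'\rangle>x\}$ differ by a rotation through $\alpha$. So the second minus the first has angular measure at most $\alpha$. Also, $X_t-X_s>r$ forces $|Z|>r/d$. Hence
$$P\{X_s\le x,\ X_t>x+r\}\le K\alpha\int_{r/d}^\infty Re^{-cR}\,dR\le\delta e^{-r/\delta},\tag{4.3}$$
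where $\delta$ is a universal multiple of $d$.

We transfer this to the variables $U_t$. Taking $r=0$ gives $|F_s-F_t|\le\delta$, and $F_t$ is $K$-Lipschitz by (4.2). Given $a\in(0,1)$, choose $x$ with $F_s(x)=a$, so that $\{U_s\le a\}=\{X_s\le x\}$ a.s. If $r\ge\delta$, then $U_t>a+r$ implies $X_t>x+(r-\delta)/K$, and (4.3) applies. If $r<\delta$, the probability in (4.1) is at most
$$P\{X_s\le x<X_t\}+P\{a<U_t\le F_t(x)\}\le2\delta.$$
Thus (4.1) holds for a universal multiple of $d$. Theorem 4.1 gives the upper bound and (iii)⇒(i). The implication (i)⇒(ii) is always true.

By the lower bound in (4.2), the variable $I_{[X_s\le0]}-I_{[X_t\le0]}$ takes each of the values $1$ and $-1$ with probability at least $c\alpha$. So its variance is at least $cd(s,t)$. Theorem 2.1, applied to the limit process on the sets $\{X_t\le0\}$, gives (ii)⇒(iii). With the finite-dimensional CLT and Fatou's lemma, it also gives $\liminf_nn^{1/2}D_n\ge c\gamma_2(T,d^{1/2})$. Finally, a single set of probability $1/2$ shows that $n^{1/2}D_n\ge c$ for every $n$. □

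By the bounded differences inequality, these processes therefore satisfy
$$\Pr\Big\{n^{1/2}\sup_{t,x}|F_{n,t}(x)-F_t(x)|>K(1+\gamma_2(T,d^{1/2}))+u\Big\}\le e^{-2u^2},\qquad u>0.$$

### (b) Gaussian Half-Spaces and Weights

We now let the level depend on the direction in an arbitrary way. By passing to complements, we may assume that all probabilities are at most $1/2$.

**4.3. Theorem.** *Let $\mathscr C=\{C_{t,p}:(t,p)\in\Theta\}$ be a countable family of Gaussian half-spaces with $0<p\le1/2$, and let $V=\{t/\lambda(p):(t,p)\in\Theta\}$. The following are equivalent:*

(i) $\mathscr C\in\mathrm{CLT}(P)$;

(ii) *$\mathscr C$ is pregaussian and $\|P_n-P\|_{\mathscr C}\to0$ in probability;*

(iii) *$\mathscr C$ is pregaussian and $W(V)<\infty$.*

*Proof.* Clearly (i) implies (ii). If $W(V)=\infty$, apply Lemma 2.4(b), with $r=1$ and $m=n$, to a finite subset of $V$ of large width. With probability at least $2/3$, some $C\in\mathscr C$ has $P_n(C)\ge9/10$. So (ii) implies (iii).

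Assume (iii), and take partitions verifying (M) for $e_P$. Fix $l\ge1$, and put $\kappa=\beta_l+l^{-1}$ and $h=\kappa n^{-1/2}$. Call $C_{t,p}$ *large* if $p\ge2h$ and *small* otherwise.

*Large sets.* By Lemmas 2.6(b) and 3.4, these have moving brackets of size $h$ for $d=Ke_P^2$. By Theorem 3.1, the expected oscillation of $\nu_n$ over the restriction of $\mathscr A_l$ to the large sets is at most $K\kappa+o(1)$ as $n\to\infty$.

*Small sets.* Let $W'=W(V\cup\{0\})<\infty$ and $R=8(\ln n)^{1/2}$. If $y(p)\ge R$, then $v=t/\lambda(p)$ has norm at most $1/R$, and $C_{t,p}\subset\{g(v)\ge1/2\}$. Fix an integer $m>16W'^2$. If such a set contains the observations $g_i$, $i\in I$, with $\#I=m$, then $m^{-1/2}\sum_{i\in I}g_i(v)\ge m^{1/2}/2$. By Gaussian concentration, the probability that this happens for some $I$ and some such $v$ is at most
$$n^m\exp(-R^2m/32)=n^{-m}.$$

Let $T'$ be the set of directions of the other small sets. The median of $\sup_{T'}g$ is at most $\Delta=2(1+R)W'$. Apply Lemma 2.5 to $T'$ with $u=\Delta$, $y=y(2h)$ and $m=\lceil200nh\rceil$. Here $y\to\infty$ and $y\Delta m^{-1/2}\to0$, so $n\bar\Phi(z)=(2e^4+o(1))nh$. As $2e^4<200$, we get $\Pr\{N(y)\ge m\}\to0$. Consequently, with probability tending to one, $|\nu_n(C)|\le K\kappa$ for all small $C$.

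*Mixed cells.* In each cell of $\mathscr A_l$ containing sets of both kinds, choose one large set $C$. Then $P(C)^{1/2}\le2^{-l/2}\beta_l+(2h)^{1/2}$. By (2.4), the expected maximum of $|\nu_n(C)|$ over these sets, at most $2^{2^l}$ in number, is at most $K\beta_l+o(1)$.

These three estimates bound $\operatorname{osc}(\nu_n,\mathscr A_l)$. Since $\kappa\to0$ as $l\to\infty$, Theorem 2.2(i) applies. □

For orthonormal directions, $W(V)<\infty$ means that $\sum_jp_j^r<\infty$ for some $r$, and this implies pregaussianness. So Theorem 4.3 contains Dudley's (1978) criterion for sequences of independent sets.

The next result shows that the local condition can also be dropped for weighted, unbounded classes.

**4.4. Theorem.** *Let $T$ be a countable set of unit vectors and let $w:(0,1/2]\to(0,\infty)$ be nonincreasing. Let*
$$\mathscr F_w=\{w(p)I_{C_{t,p}}:t\in T,\ 0<p\le1/2\}$$
*be the class of weighted Gaussian half-spaces, with envelope $F$. Then $\mathscr F_w\in\mathrm{CLT}(P)$ if and only if $\mathscr F_w$ is pregaussian and $u^2P\{F>u\}\to0$ as $u\to\infty$.*

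*Proof.* The mean of each member is at most its standard deviation, so necessity is the general fact recalled in Sect. 1. Assume now the two conditions.

*Reduction.* The sets $C_{t,1/2}$ form a pregaussian class. By Lemma 2.6(a), $(T,d^{1/2})$ satisfies (M). Hence $M=\sup_Tg$ is finite a.s. By Theorem 4.2, the CLT holds on each range $p\ge p_0>0$, since $w$ is bounded there. Put
$$p_j=2^{-j},\qquad w_j=w(p_j),\qquad\mathscr C_j=\{C_{t,p}:t\in T,\ p_j\le p\le p_{j-1}\},\qquad Z_j=n\|P_n-P\|_{\mathscr C_j}.$$
Fix $\kappa\in(0,1)$ and let $m_j=\kappa n^{1/2}/w_j$. By Theorem 2.2(i), it is enough to find $J$, independent of $n$, such that
$$\Pr\{Z_j>Km_j\text{ for some }j>J\}\le2\kappa.\tag{4.4}$$

*The tail of $M$.* Write $q_j=\Pr\{M>y(p_j)\}=\bar\Phi(y(p_j)-\Delta_j)$. Then $\Delta_j\ge0$. By isoperimetry, $\Delta_j$ is eventually nonincreasing and at most the median of $M$. We claim that, for large $j$,
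$$2^{1/2}q_j\le q_{j-1}\le2q_j.\tag{4.5}$$
The left inequality follows from $q_j\le\bar\Phi(y(p_j)-\Delta_{j-1})$ and $\phi(x)/\bar\Phi(x)\sim x$. For the right inequality we use an observation of Ylvisaker (1968). If $T$ is finite, the density of $M$ is
$$\phi(x)\sum_{t\in T}\Pr\{g(s-\langle s,t\rangle t)\le x(1-\langle s,t\rangle)\text{ for all }s\in T\},$$
and the sum is nondecreasing in $x$. So $\Pr\{M>x\}/\bar\Phi(x)$ is nondecreasing. This property passes to countable $T$, and (4.5) follows.

Since $F\ge w_j$ on $\{M>y(p_j)\}$ and $q_j\to0$, the envelope condition gives $w_j^2q_j\to0$. Therefore
$$\eta_J:=\sup_{j>J}w_j^2q_{j-1}\to0,\qquad\text{and}\qquad pw(p)^2\to0\ \text{ as }p\to0.$$

*Consequences of pregaussianness.* The diameter of $\{w_jI_{C_{t,p_j}}:t\in T\}$ tends to zero, so the expected oscillation of the limit process over this set tends to zero. Theorem 2.1, Lemma 2.6(a) and (2.2) now give
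$$w_j\big(\gamma_2(\mathscr C_j,e_P)+p_j^{1/2}\big)\to0.\tag{4.6}$$
For a single $t$, the classical Chibisov–O'Reilly test (AGOZ, Example 4.9) gives
$$\sum_j\exp\big(-\varepsilon/(p_jw_j^2)\big)<\infty\qquad\text{for every }\varepsilon>0.\tag{4.7}$$

Put $Q_j=nq_{j-1}$. We divide the indices $j>J$ into three groups.

*I. $np_j\ge2m_j$.* By Lemmas 2.6(b) and 3.4, $\mathscr C_j$ has moving brackets of size $h=m_j/n$ for $Ke_P^2$. Here $hn^{1/2}=\kappa/w_j$. So (3.3) with $l=0$ and (4.6) give $EZ_j\le Km_j$ when $J$ is large. By Theorem 2.2(iii),
$$\Pr\{Z_j>Km_j\}\le\exp\big(-c\kappa^2/(p_jw_j^2)\big).$$
By (4.7), the sum over this group is at most $\kappa/2$ for large $J$.

*II. $np_j<2m_j$ and $Q_j>\kappa$.* We have $m_j^2\ge\kappa^2Q_j/\eta_J$. So $m_j\ge64$ and $Q_j\le m_j^2$ when $J$ is large. Use Lemma 2.5 with $u=y=y(p_{j-1})$, $\Delta=\Delta_{j-1}$ and an integer $m\ge m_j$. For large $J$, both $z$ and $y-\Delta$ lie in $[y/2,y]$, and on this interval $y/2\le\phi/\bar\Phi\le2y$. Hence
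$$\bar\Phi(z)\le p_{j-1}\exp(8+2y\Delta m_j^{-1/2}),\qquad e^{y\Delta/2}\le q_{j-1}/p_{j-1}.$$
With $\tau=4m_j^{-1/2}\le1/2$, these give
$$n\bar\Phi(z)\le e^8(np_{j-1})^{1-\tau}Q_j^\tau\le4e^8m_j^{1+\tau}\le K_0m_j$$
for a universal $K_0$. Take $m=\lceil(K_0+1)m_j\rceil$. Since $Z_j\le N(y)+4m_j$,
$$\Pr\{Z_j>Km_j\}\le2e^{-m_j}\le2\exp\big(-\kappa(Q_j/\eta_J)^{1/2}\big).$$
By (4.5), the sum over this group is at most $2\sum_{i\ge0}\exp(-\kappa^{3/2}2^{i/4}\eta_J^{-1/2})$. This is at most $\kappa/2$ for large $J$.

*III. $np_j<2m_j$ and $Q_j\le\kappa$.* Considering the first such $j$, we see that with probability at least $1-\kappa$ no set in any of these classes contains an observation. On that event $Z_j\le np_{j-1}\le4m_j$ for the whole group.

This proves (4.4). □

**4.5. Example.** *The local condition is not necessary.* Let $1\ge a_j\downarrow0$ and
$$X_j=(\xi_0+a_j\xi_j)/(1+a_j^2)^{1/2}.\tag{4.8}$$
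For $i<j$ we have $d(i,j)\asymp a_i$, so $d^{1/2}$ is equivalent to the distance of the Gaussian sequence $a_j^{1/2}\xi_j$. By Theorem 4.2, the CLT holds if and only if $a_j\ln j\to0$.

Suppose that (1.1) holds for some Gaussian distance $\rho$. By (M), the sets $\{X_j\le0\}$, $j\le N$, can be covered by $N^{1/2}$ balls of radius $o((\ln N)^{-1/2})$. One ball contains at least $N^{1/2}$ of them. With probability tending to one, the corresponding $\xi_j$ take values both above $c(\ln N)^{1/2}$ and below $-c(\ln N)^{1/2}$. So the indicators in this ball disagree with probability at least $c\min(1,a_N(\ln N)^{1/2})$. Thus (1.1) forces $a_N(\ln N)^{3/2}\to0$.

For $a_j=(Lj)^{-b}$ with $1<b\le3/2$, the CLT therefore holds while (1.1) fails for every Gaussian distance.

**4.6. Example.** *A stretched exponential in (4.1) is not enough.* Let $0<\tau<1$ and $1<b<1/\tau$. Put $X_j=\xi_0+a_j\zeta_j$, where $a_j=(Lj)^{-b}$ and the $\zeta_j$ are independent of each other and of $\xi_0$, symmetric, with $\Pr\{|\zeta_j|>x\}=\exp(-x^\tau)$. Integrating over $\xi_0$ first gives
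$$P\{X_i\le x,\ X_j>x+r\}\le E(a_j\zeta_j-a_i\zeta_i-r)_+.$$
As in the proof of Theorem 4.2, (4.1) follows with $\exp(-(r/d)^\tau)$ in place of $e^{-r/d}$, where $d(i,j)=K_\tau(a_i+a_j)$ for $i\ne j$. The distance $d^{1/2}$ satisfies (M), and $\mathscr C_X$ is pregaussian.

However, $\sum_j\Pr\{a_j\zeta_j>u\}^n=\infty$ for all $n$ and $u$. By the Borel–Cantelli lemma, there is a.s. some $j$ for which all $n$ observations of $X_j$ are positive. Hence $D_n\ge1/2$ for every $n$.

**4.7. Example.** *Stationary data.* Let $X$ be a standardized stationary Gaussian process with continuous covariance, and let $T=\mathbb Q\cap[0,1]$. The limit process on the sets $\{X_t\le0\}$ is stationary, with distance equivalent to $d^{1/2}$. By Theorem 4.2 and the Dudley–Fernique theorem, $\mathscr C_X\in\mathrm{CLT}(P)$ if and only if
$$\int_0^1\big(\varepsilon^{-1}\ln N(\varepsilon,T,d)\big)^{1/2}d\varepsilon<\infty,$$
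where $N(\varepsilon,T,d)$ is the covering number.

## 5. Two-Sided Bounds for Gaussian Processes

Let $T$ be a countable set of unit vectors, $X_t=-g(t)$ and $d(s,t)=|s-t|$. Define
$$\Gamma(\varepsilon)=\sup_S\gamma_2(S,d^{1/2}),\qquad\omega(\varepsilon)=\sup_{s\in T}W(\{t\in T:|t-s|\le\varepsilon\}),$$
where $S$ runs over the finite subsets of $T$ with mutual distances greater than $\varepsilon$. The *tessellation error* is
$$H_n=E\sup_{s,t\in T}|(P_n-P)(C_{s,1/2}\triangle C_{t,1/2})|.$$
It compares the proportion of $n$ random hyperplanes that separate $s$ from $t$ with the angle between $s$ and $t$ divided by $\pi$.

**5.1. Theorem.** *For every nonempty countable set $T$ of unit vectors and every $n$,*
$$D_n\asymp H_n+n^{-1/2}\asymp1\wedge\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{1+\Gamma(\varepsilon)}{n^{1/2}}+\Big(\frac{\omega(\varepsilon)^2}n\Big)^{1/3}\Big\}.$$

*Proof.* Since $I_{C\triangle C'}=|I_C-I_{C'}|$, symmetrization and the contraction principle give $H_n\le KD_n$. Also $D_n\ge cn^{-1/2}$. It remains to bound $D_n$ from above and $H_n+n^{-1/2}$ from below.

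*Upper bound.* Fix $\varepsilon$ and let $\delta$ be the expression in braces. We may assume $\delta\le1/2$. Let $S$ be a maximal $\varepsilon$-separated subset of $T$. By (2.3), it is finite and $\varepsilon\ln\#S\le Kn\delta^2$. By Theorem 4.2, the variable
$$D=\sup_{s\in S,\,p}|(P_n-P)(C_{s,p})|$$
satisfies $ED\le K\delta$.

Each $t\in T$ lies within $\varepsilon$ of some $s\in S$. Write $t=\langle s,t\rangle(s+v)$ with $v\perp s$, and let $V_s$ be the set of the vectors $v$ obtained from all $t\in T$ within $\varepsilon$ of $s$. We have $\langle s,t\rangle\ge1-\varepsilon^2/2$ and $0\in V_s$, and projections do not increase widths. Hence $|v|\le2\varepsilon$ and $W(V_s)\le2\omega(\varepsilon)$.

For $z=y/\langle s,t\rangle$ we have $|\bar\Phi(y)-\bar\Phi(z)|\le\varepsilon$. The indicators of $\{g_i(t)\ge y\}$ and $\{g_i(s)\ge z\}$ can differ only if $|g_i(v)|\ge|g_i(s)-z|$. Therefore
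$$D_n\le ED+\varepsilon+n^{-1}EB,\qquad B=\sup_{s\in S,\,v\in V_s,\,z}\#\{i\le n:|g_i(v)|\ge|g_i(s)-z|\}.\tag{5.1}$$

Divide the line into $k=\lceil1/\delta\rceil$ consecutive intervals $J_1,\dots,J_k$ of equal normal measure. Each has length at least $1/k$. Put
$$I_{s,j}=\{i\le n:g_i(s)\in J_j\},\qquad m=\max_{s,j}\#I_{s,j},\qquad Q=\max_{s,j}\sup_{v\in V_s}\sum_{i\in I_{s,j}}g_i(v)^2.$$
Then $m\le n/k+2nD$, so $Em\le Kn\delta$. If $z\in J_{j_0}$ and $i\in I_{s,j}$, then $|g_i(s)-z|\ge(|j-j_0|-1)/k$. Treating the three nearest intervals separately, we get
$$B\le3m+2\sum_{b\ge1}k^2Q/b^2\le3m+4k^2Q.$$

For fixed $s$, the variables $g_i(v)$, $v\in V_s$, are independent of the sets $I_{s,j}$. Apply Lemma 2.4(a) conditionally for each pair $(s,j)$, and then take a union bound. This gives
$$EQ\le K\big(\omega(\varepsilon)^2+\varepsilon^2Em+\varepsilon^2\ln(2k\,\#S)\big)\le Kn\delta^3,$$
where we used $\varepsilon\le\delta$ and $n\delta^2\ge1$. Hence $EB\le Kn\delta$, and (5.1) yields $D_n\le K\delta$.

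*Lower bound.* Let $K_1\ge8$ be a large universal constant. We prove that
$$K_1(H_n+n^{-1/2})\le\varepsilon\le\tfrac18\quad\Longrightarrow\quad\omega(\varepsilon)^2\le Kn\varepsilon^3\ \text{ and }\ \Gamma(\varepsilon)\le Kn^{1/2}\varepsilon.\tag{5.2}$$
This suffices: take $\varepsilon=K_1(H_n+n^{-1/2})$, the lower bound being trivial if this exceeds $1/8$. Put $\eta=\varepsilon/K_1$.

*Estimation of $\omega$.* Let $s\in T$, let $T_0$ be a finite subset of $T$ within distance $\varepsilon$ of $s$, and let $V$ be its projection on $s^\perp$. The vectors of $V$ have norm at most $\varepsilon$, and $W(T_0)\le W(V)+\varepsilon^2$. Put $m=\lceil n\varepsilon\rceil\le2n\varepsilon$, and suppose that $W(V)\ge600\varepsilon m^{1/2}$.

The number of $i\le n$ with $|g_i(s)|\le8\varepsilon$ is binomial with mean at least $4n\varepsilon$. So it is at least $m$ with probability at least $1/2$. Condition on the $g_i(s)$ and select $m$ such indices. On $s^\perp$, the processes $-\operatorname{sign}(g_i(s))\,g_i$ are conditionally independent and isonormal. By Lemma 2.4(b), with conditional probability at least $2/3$, some $t\in T_0$ has $g_i(t)g_i(s)<0$ for at least $9m/10$ indices.

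But $P(C_{s,1/2}\triangle C_{t,1/2})\le\varepsilon/2$. Thus $H_n\ge\frac13\cdot\frac25\varepsilon>\varepsilon/8$, a contradiction. Hence
$$\omega(\varepsilon)\le600\varepsilon(2n\varepsilon)^{1/2}+\varepsilon^2,$$
which gives the first assertion of (5.2).

*Estimation of $\Gamma$.* Let $S$ be finite and $\varepsilon$-separated, and let $A$ be the set of vectors $a_s=(I_{[g_i(s)\ge0]})_{i\le n}$, $s\in S$. Fix $s_0\in S$. Subtracting $a_{s_0}$ and changing the signs of some coordinates turns $a_s$ into the vector of indicators of $C_{s,1/2}\triangle C_{s_0,1/2}$, and does not change $b(A)$. Desymmetrization therefore gives
$$Eb(A)\le2nH_n+n^{1/2}\le2n\eta.$$
By Markov's inequality, there is a sample for which $b(A)\le6n\eta$ and
$$\|a_s-a_t\|_1\ge n\big(d(s,t)/\pi-3\eta\big),\qquad s,t\in S.$$

For this sample, decompose $a_s=a_s'+a_s''$ as in Theorem 2.3. At most $Kn\eta$ coordinates of $a_s'-a_t'$ exceed $1/2$ in absolute value. For $s\ne t$ we have $d(s,t)>K_1\eta$, so if $K_1$ is large enough,
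$$\|a_s''-a_t''\|_2^2\ge\tfrac n4\big(d(s,t)/\pi-K\eta\big)\ge cn\,d(s,t).$$
Hence $n^{1/2}\gamma_2(S,d^{1/2})\le Kb(A)\le Kn\eta$. This completes the proof of (5.2). □

The theorem and (5.2) determine how many hyperplanes are needed to tessellate a given set.

**5.2. Corollary.** *For $0<\varepsilon\le1/8$, let*
$$n^*(\varepsilon)=\varepsilon^{-2}(1+\Gamma(\varepsilon))^2+\varepsilon^{-3}\omega(\varepsilon)^2.$$
*If $n\ge n^*(\varepsilon)$, then $H_n+n^{-1/2}\le K\varepsilon$. Conversely, if $H_n+n^{-1/2}\le c\varepsilon$, then $n\ge c\,n^*(\varepsilon)$.*

## 6. The Law of the Iterated Logarithm

**6.1. Theorem.** *Let $X$ be a standardized Gaussian process on a countable set, and let*
$$\Lambda=\limsup_{\varepsilon\to0}\Gamma(\varepsilon)/(L_2\varepsilon^{-1})^{1/2}.$$
*Then $\mathscr C_X\in\mathrm{BLIL}(P)$ if and only if $\Lambda<\infty$, and $\mathscr C_X\in\mathrm{CLIL}(P)$ if and only if $\Lambda=0$.*

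*Proof.* Suppose $\Lambda<\infty$. By (2.3), $\ln N(r,T,d)\le K\Gamma(r)^2/r$. So $T$ is totally bounded, and hence $\mathscr C_X$ is totally bounded for $e_P$. Dudley's entropy bound gives
$$\omega(\varepsilon)\le K\int_0^\varepsilon\Gamma(r)r^{-1/2}dr=O\big((\varepsilon L_2\varepsilon^{-1})^{1/2}\big).$$
Taking $\varepsilon=n^{-1/2}$ in Theorem 5.1, we obtain
$$n^{1/2}D_n\le K\Gamma(n^{-1/2})+O\big((L_2n)^{1/3}\big).$$
Both sufficiency statements now follow from Theorem 2.2(ii).

Conversely, either law implies $n^{1/2}D_n=O((L_2n)^{1/2})$. For large $n$, Theorem 5.1 then provides $\varepsilon\le KD_n\le n^{-1/3}$ with $\Gamma(\varepsilon)\le Kn^{1/2}D_n$. Since $\Gamma$ is nonincreasing, $\Gamma(n^{-1/3})\le Kn^{1/2}D_n$. Hence
$$\Lambda\le K\limsup_n(n/L_2n)^{1/2}D_n.$$
By Theorem 2.2(ii), the right side is finite under the bounded law and zero under the compact law. □

**6.2. Example.** In (4.8), take $a_j=(L_3j)^b/Lj$ for large $j$, where $b\ge0$. The set $\{j:a_j\ge K\varepsilon\}$ is $\varepsilon$-separated, and an $\varepsilon$-separated set contains at most one $j$ with $a_j\le c\varepsilon$. It follows that $\Gamma(\varepsilon)^2$ has the order $(L_2\varepsilon^{-1})^b$. So the compact LIL holds exactly when $b<1$, and the bounded LIL exactly when $b\le1$. The CLT fails for every $b\ge0$.

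*6.3. Remark.* Unlike Theorem 4.2, Theorems 5.1 and 6.1 do not extend to all log-concave processes. In Example 6.2 take $0<b<1$, and replace $\xi_j$, $j\ge1$, by symmetric exponential variables of variance one. The covariance is unchanged, but the Borel–Cantelli argument of Example 4.6 gives $D_n\ge1/2$ for all $n$.
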